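# A Short Route to Nonasymptotic Bounds for Kidney Exchange Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ding, Ge, He, and Ryan (2018) bound the expected number of highly sensitized patients left unmatched by random-walk chains in a random kidney exchange graph. We give a short, self-contained proof of their theorem. Its hardest part concerns donors who never renege. For that case we let chains continue indefinitely and observe that each chain is exactly $(1-p)^j$ times as likely as its predecessor to reach length $j$, where $p$ is the compatibility probability. A geometric series then gives the mean, and the logarithmic series gives a sharper bound than the original. We also recover their theorems on the benefit of chains over two-way cycles and, without reneging, on the benefit of allocating chains first. Under the original hypotheses, the constant $0.089$ in the last of these improves to $0.225$.

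**Keywords:** kidney exchange • random graph • chains • absorption process

## 1. Introduction

A patient whose willing kidney donor is incompatible may still obtain a transplant through an exchange. Patient-donor pairs can trade kidneys around a short cycle, or pass them along a chain started by a nondirected donor (NDD). Chains matter most for highly sensitized patients, who are compatible with few donors. Ashlagi et al. (2012) explained this in a random graph model as the pool grows large.

Ding et al. (2018), henceforth DGHR, treated pools of fixed size. They grow chains by random walk and then match the remaining pairs in cycles. Their central result is their Theorem 3, which bounds the expected number of highly sensitized patients that the chains miss. Their Theorems 4 and 5 turn it into guarantees for the whole procedure, and their Theorems 6 and 7 quantify the gain from allocating chains before cycles.

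Three arguments behind these results occupy DGHR's online appendix. Theorem 3, especially its part (c), has an involved proof by martingales and a potential function. Theorem 4 rests on a convexity lemma proved by linear programming and submodularity. Theorems 6 and 7 rest on two concavity lemmas. (We follow the article's own description of the appendix, which we have not seen.) We know of no other proofs of these theorems. For related order-of-magnitude bounds on greedy chains in a dynamic model, see Blum and Mansour (2020) and the references there.

This paper proves DGHR's Theorem 3 in full, and then their Theorems 4–7, without using any of their lemmas. The main idea is that *the patients missed by the first $t$ chains are exactly those that later chains would serve.* When donors do not renege, comparing two strings of successes and failures gives the length distribution of every later chain. The resulting formula for the mean yields Theorem 3(c) by a termwise inequality, and concavity by one subtraction. The convexity lemma turns out to be unnecessary.

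Several ingredients have earlier sources. Without reneging, the walk is an absorption process in the sense of Blomqvist (1952); see Rawlings (1997) and Kemp (1998). The identities in our Lemma 1 amount to moment formulas for the $q$-binomial distribution associated with the $q$-Bernstein basis of Phillips (1997), studied by Charalambides (2010, 2016). For one chain, the same distribution describes reachability in a random acyclic digraph (Simon et al. 1993, Andrews et al. 1997). We therefore do not claim those identities as new. Our contribution is their direct derivation from chain lengths and their use to shorten the analysis. The potential function, the two processes in Theorem 2(a)–(b) below, and the elementary matching estimates are due to DGHR.

Section 2 fixes the model. Section 3 contains the whole proof of the main theorem. Sections 4 and 5 treat the cycle phase and the order of the phases, and Section 6 notes what remains open.

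## 2. Analytical Framework

### 2.1. Random Graph Model

The exchange is a random directed graph with $h\ge1$ highly sensitized pairs ($H$-nodes), $\ell$ other pairs ($L$-nodes), and $t$ NDDs. Arcs appear independently. An arc into an $H$-node has probability $p=p_H\in(0,1)$, and an arc into an $L$-node has probability $p_L>0$. Each donor asked to extend a chain reneges independently with probability $r\in[0,1)$. We write
$$\lambda=\frac{\ell}{h+\ell},\qquad q=1-p,\qquad \alpha=-\ln q,$$
so that $p\le\alpha\le p/q$. DGHR assume $p<0.1$ throughout. We need such a restriction only in Theorem 5.

### 2.2. Two-Phase Procedure

***Phase 1.*** Each NDD in turn starts a chain. Unless its current donor reneges, the chain moves to a uniformly chosen unmatched $H$-node compatible with that donor. It ends when the donor reneges or there is no such node.

***Phase 2.*** Use a maximum collection of disjoint two-way cycles between the remaining $H$-nodes and the $L$-nodes.

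Call a step of Phase 1 a *success* if it extends a chain and a *failure* if it ends one. The arcs leaving a donor are inspected only once. Hence, given the past, a step taken with $i$ unmatched $H$-nodes fails with probability
$$r_i=r+(1-r)q^i.$$
In particular $r_0=1$, so chains started after the $H$-nodes run out are empty. Let $Y_{h,t}$ be the number of $H$-nodes left by Phase 1, with $Y_{0,t}=0$.

## 3. Analysis of Phase 1

Suppose first that $r=0$. Imagine an unlimited supply of NDDs, and let $K_1,K_2,\dots$ be the numbers of $H$-nodes in the successive chains. Then
$$\Pr(K_1\ge j)=a_j(h):=(1-q^h)(1-q^{h-1})\cdots(1-q^{h-j+1}),$$
where $a_0(h)=1$ and $a_j(h)=0$ for $j>h$.

**Lemma 1.** *If $r=0$, then for all $t\ge0$ and $j\ge1$,*
$$\Pr(K_{t+1}\ge j)=q^{jt}a_j(h).\tag{1}$$
*Consequently,*
$$\mathbb E[Y_{h,t}]=\sum_{j=1}^{h}\frac{q^{jt}\,a_j(h)}{1-q^j}.\tag{2}$$

**Proof.** In (1) we may assume $t\ge1$. Fix $k_1,\dots,k_t\ge0$ with $n:=k_1+\dots+k_t+j\le h$, and compare the events
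$$A=\{K_1=k_1,\ K_2=k_2,\ \dots,\ K_t=k_t,\ K_{t+1}\ge j\},$$
$$B=\{K_1=k_1+j,\ K_2=k_2,\ \dots,\ K_t=k_t\}.$$
Each prescribes an initial string of $n$ successes and $t$ failures. The string for $B$ is that for $A$ with its last $j$ successes moved to the front.

The successes contribute the factor $a_n(h)$ to both probabilities. Each failure occurs with $j$ more unmatched nodes in $A$ than in $B$, which multiplies its probability by $q^j$. Thus $\Pr(A)=q^{jt}\Pr(B)$. As $k_1,\dots,k_t$ vary, the events $A$ partition $\{K_{t+1}\ge j\}$ and the events $B$ partition $\{K_1\ge j\}$. This proves (1).

While an $H$-node remains, each step succeeds with probability at least $p$. So almost surely every $H$-node eventually joins a chain, and
$$Y_{h,t}=K_{t+1}+K_{t+2}+\cdots.$$
By (1), the expectation of this sum is $\sum_{j=1}^h\sum_{s\ge t}q^{js}a_j(h)$, which is (2). □

The lemma gives two bounds that differ only by half an NDD.

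**Theorem 1.** *If $r=0$ and $t\ge1$, then*
$$-\frac1\alpha\ln\bigl(1-q^{t}(1-q^h)\bigr)\ \le\ \mathbb E[Y_{h,t}]\ \le\ -\frac1\alpha\ln\bigl(1-q^{t-1/2}(1-q^h)\bigr).\tag{3}$$

**Proof.** Put $z=q^{t-1/2}(1-q^h)<1$. We have
$$a_j(h)\le(1-q^h)^j,\qquad 1-q^j=2q^{j/2}\sinh(j\alpha/2)\ge j\alpha q^{j/2}.$$
So the $j$th term of (2) is at most $z^j/(j\alpha)$, and summing gives the upper bound.

For the lower bound, (1) gives $\mathbb E[1-q^{Y_{h,t}}]=\Pr(K_{t+1}\ge1)=q^t(1-q^h)$. Now apply Jensen's inequality, $q^{\mathbb E[Y_{h,t}]}\le\mathbb E[q^{Y_{h,t}}]$. □

To state the main theorem, we return to general $r$ and recall DGHR's potential function. Fix an integer $\bar M\ge h$ and set
$$\mu_i=\frac{r_i}{1-r_i}\quad(i\ge1),\qquad T(n)=\sum_{i=n+1}^{\bar M}\mu_i .$$
When $r=0$, also set $T^0(n)=\sum_{i>n}\mu_i$. Interpolate $T$ linearly on $[0,\bar M]$, and put $T^{-1}(x)=0$ for $x\ge T(0)$.

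The slope of $T^{-1}$ on $[T(i),T(i-1)]$ is $-1/\mu_i$, and $\mu_i$ decreases in $i$. Hence $T^{-1}$ is convex and nonincreasing on $[0,\infty)$, and it is $(1/\mu_i)$-Lipschitz on $[T(i),\infty)$.

After $n$ steps of Phase 1, let $X(n)$ be the number of unmatched $H$-nodes, and let $S(n)$ be $t$ minus the number of failures. Freeze both as soon as either equals $0$. This takes at most $h+t$ steps, and the final value of $X$ is $Y_{h,t}$.

**Theorem 2** (main theorem; DGHR, Theorem 3). *Let $Z(n)=T(X(n))+S(n)$.*

(a) *$Z(n)$ is a martingale, and $\mathbb E[Y_{h,t}]\ge T^{-1}(T(h)+t)$.*

(b) *$\frac12\bigl(X(n)+T^{-1}(Z(n))\bigr)$ is a supermartingale, and $\mathbb E[Y_{h,t}]\le\frac12\bigl(h+T^{-1}(T(h)+t)\bigr)$.*

(c) *If $r=0$, then*
$$\mathbb E[Y_{h,t}]\le\frac1p\ln\left(1+\frac{1}{p\,(T^0(h)+t/4)}\right).\tag{4}$$
*For $t\ge1$, the term $t/4$ may be replaced by $t-\frac12$.*

**Proof.** Before freezing, a step with $X=i$ raises $Z$ by $\mu_i$ with probability $1-r_i$ and lowers it by $1$ with probability $r_i$.

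(a) The drift of $Z$ is $(1-r_i)\mu_i-r_i=0$. At the end $Z\ge T(Y_{h,t})$, so $Y_{h,t}\ge T^{-1}(Z)$. Since $\mathbb E[Z]=T(h)+t$, Jensen's inequality gives the bound.

(b) A success lowers $X$ by $1$ and does not raise $T^{-1}(Z)$. A failure leaves $X$ unchanged and keeps $Z\ge T(i)$, so it raises $T^{-1}(Z)$ by at most $1/\mu_i$. The drift of $X+T^{-1}(Z)$ is therefore at most $-(1-r_i)+r_i/\mu_i=0$. At the end $S=0$ or $X=0$, and in either case $T^{-1}(Z)=X=Y_{h,t}$. The bound follows.

(c) Here $\mu_i=q^i/(1-q^i)$, so $\mu_{h+i}\le q^i\mu_h$ and hence $pT^0(h)\le\mu_h$. If $t=0$, then $Y_{h,0}=h=\alpha^{-1}\ln(1+1/\mu_h)$, and (4) follows from $\alpha\ge p$. If $t\ge1$, the number $z=q^{t-1/2}(1-q^h)$ satisfies
$$z^{-1}-1=e^{\alpha(t-1/2)}(1+\mu_h)-1\ \ge\ \mu_h+\alpha\bigl(t-\tfrac12\bigr)\ \ge\ p\bigl(T^0(h)+t-\tfrac12\bigr).$$
The upper bound in (3) equals $\alpha^{-1}\ln\bigl(1+1/(z^{-1}-1)\bigr)$. This proves (4) with $t-\frac12$ in place of $t/4$, and $t-\frac12\ge t/4$. □

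DGHR state part (c) for $p\le0.1$, whereas the proof above works for every $p$. The gain in precision can also be substantial. For $r=0$, $p=0.05$, $h=300$, and $t=5$, the right side of (4) is about $56.7$, while (3) places the mean between $28.9$ and $30.8$.

## 4. Analysis of Phase 2

In this section $r$ is arbitrary. Fix $t$ and write $y(n)=\mathbb E[Y_{n,t}]$. Let $G$ be the bipartite graph that joins an $H$-node to an $L$-node when they form a two-way cycle. Its edges appear independently with probability $pp_L$. Choose a maximum matching $\mathcal M$ as a function of $G$ alone, and put $m=|\mathcal M|$ and $f(h)=\mathbb E[h-m]$.

Let $\zeta_{\rm Ch}$ be the number of $H$-nodes left by the two-phase procedure, and let $v_C^*=\mathbb E[\zeta_{\rm Ch}]$. Let $v_2^*$ be the expected number of $H$-nodes left by an optimal packing of two-way cycles in the original graph.

**Theorem 3** (DGHR, Theorems 4 and 5). *With $\rho=1-pp_L$,*
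$$v_C^*\le\frac{f(h)}{h}\,y(h)\le\frac1h\left((h-\ell)^++\frac{\rho^{|h-\ell|+1}-\rho^{\max\{h,\ell\}+1}}{1-\rho}\right)y(h).\tag{5}$$
*If $1-2\lambda-(1-\lambda)p^2h>0$, then also*
$$\frac{v_C^*}{v_2^*}\le\frac{y(h)}{h}\cdot\frac{1-2\lambda}{1-2\lambda-(1-\lambda)p^2h}.\tag{6}$$

**Proof.** Phase 1 inspects no arc incident to an $L$-node, so it is independent of $G$. By symmetry, each $H$-node survives it with probability $y(h)/h$. Phase 2 could use $\mathcal M$ to match every survivor that $\mathcal M$ covers. So $\zeta_{\rm Ch}$ is at most the number of survivors among the other $h-m$ $H$-nodes, and
$$\mathbb E[\zeta_{\rm Ch}\mid G]\le(h-m)\,y(h)/h.\tag{7}$$
Taking expectations gives the first inequality in (5).

For the second, let $n=\min\{h,\ell\}$ and $N=\max\{h,\ell\}$, and match the smaller side of $G$ greedily. Its $i$th node has at least $N-i+1$ free potential partners, and its edges have not yet been inspected. Hence $\mathbb E[m]\ge n-\sum_{i=1}^n\rho^{N-i+1}$, which is the required bound on $f(h)$.

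A packing of two-way cycles covers at most $m$ $H$-nodes by $H$–$L$ cycles. The expected number of nodes lying on $H$–$H$ two-way cycles is at most $p^2h^2$. Thus $v_2^*\ge f(h)-p^2h^2$. The hypothesis of (6) says that $h-\ell>p^2h^2$, and $f(h)\ge h-\ell$. Therefore
$$\frac{f(h)}{v_2^*}\le\frac{h-\ell}{h-\ell-p^2h^2}=\frac{1-2\lambda}{1-2\lambda-(1-\lambda)p^2h}.$$
Together with (5), this gives (6). □

**Remark 1.** The last two paragraphs follow DGHR. They also use the argument for (7), in proving their Theorem 6. Our only observation here is that (7) removes the need for their lemmas on the residual graph and on the convexity of $f$.

## 5. Prioritizing Chains vs. Cycles

From now on $r=0$ and $t\ge1$. We compare the two-phase procedure with the one that first removes $\mathcal M$ and then runs Phase 1. Let $\zeta_{\rm Cy}$ be the number of $H$-nodes that the latter leaves. The comparison depends on the concavity of $y$, which can be read off from (2).

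**Lemma 2.** *The increments $y(n)-y(n-1)$, $n\ge1$, are positive and strictly decreasing.*

**Proof.** Let $K$ be the length of the first chain in a pool of $n-1$ $H$-nodes. For $1\le j\le n$,
$$a_j(n)-a_j(n-1)=(q^{n-j}-q^n)\,a_{j-1}(n-1)=(1-q^j)\Pr(K=j-1).$$
So (2) gives
$$y(n)-y(n-1)=\mathbb E\bigl[q^{t(K+1)}\bigr]>0.$$
The tail probabilities $\Pr(K\ge j)=a_j(n-1)$ are nondecreasing in $n$, strictly so for $j=1$. Since $q^{t(k+1)}$ strictly decreases in $k$, the expectation strictly decreases in $n$. □

**Theorem 4** (DGHR, Theorem 6). *If $r=0$, $t\ge1$, and $0<m<h$, then*
$$0<(h-m)\left(\frac{y(h-m)}{h-m}-\frac{y(h)}h\right)\le\mathbb E[\zeta_{\rm Cy}-\zeta_{\rm Ch}\mid m]\le\min\{m,\,y(h-m)\}.\tag{8}$$

**Proof.** Since $y(0)=0$, Lemma 2 shows that $y(n)/n$ strictly decreases. This is the first inequality.

The rest follows DGHR. The arcs available to chains are independent of $G$, so $\mathbb E[\zeta_{\rm Cy}\mid m]=y(h-m)$. With (7), this gives the second inequality. Finally, Phase 2 matches at most $m$ $H$-nodes, so
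$$\mathbb E[\zeta_{\rm Ch}\mid m]\ge\max\{0,\,y(h)-m\}\ge\max\{0,\,y(h-m)-m\},$$
which gives the third. □

The conditions $t\ge1$ and $0<m<h$ are implicit in the original statement. If $t=0$, $m=0$, or $m=h$, the two procedures perform equally well and the expected gain is zero.

DGHR's Theorem 7 bounds the gain per cycle from below by $0.089/c_h$, where
$$c_h=\frac{ph}{\ln(1/p)}.$$
It assumes $r=0$, $p\le0.1$, $t\le3$, $\lambda\le0.28$, and $c_h\ge3.3$. A stronger statement follows from applying (3) at just two points.

**Theorem 5.** *Suppose $r=0$, $p\le0.1$, $1\le t\le3$, $\lambda\le1/3$, $c_h\ge3$, and $m\ge1$. Then*
$$\frac{h-m}{m}\left(\frac{y(h-m)}{h-m}-\frac{y(h)}h\right)\ge\frac{0.225}{c_h},\tag{9}$$
*and hence*
$$\frac{0.225}{c_h}\le\frac1m\,\mathbb E[\zeta_{\rm Cy}-\zeta_{\rm Ch}\mid m]\le\min\left\{1,\frac{y(h-m)}{m}\right\}.\tag{10}$$

**Proof.** Let $g$ be the increasing affine function that agrees with $y$ at $h-m$ and $h$. The left side of (9) equals $g(0)/h$. Since $m\le\ell\le h/2$, the point $b=\lfloor h/2\rfloor$ satisfies $b\le h-m$. By concavity,
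$$y(b)\le g(b)\le g(h/2)=\tfrac12\bigl(g(0)+y(h)\bigr).$$
So $g(0)\ge2y(b)-y(h)$. Applying (3), and using $t+b\ge h/2$, we obtain
$$\alpha\,g(0)\ge\ln\frac{1-q^{t-1/2}}{(1-q^t+q^{h/2})^2}.\tag{11}$$

Now $1-q^t\le tp$ and $q^{h/2}\le e^{-ph/2}\le p^{3/2}\le p/3$. With $u=p(t-\frac12)\le\frac14$, we also have
$$1-q^{t-1/2}\ge1-e^{-u}\ge\frac{u}{1+u}\ge0.8u.$$
The fraction in (11) is therefore at least
$$\frac{0.8\,(t-\frac12)}{p\,(t+\frac13)^2}\ \ge\ \frac{0.18}{p}\ \ge\ p^{-1/4}.$$
The first inequality is checked at $t=1,2,3$, where the coefficients of $1/p$ are $9/40$, $54/245$, and $9/50$. The second holds because $0.18^4>10^{-3}\ge p^3$.

Since $\alpha\le p/0.9$, we conclude that
$$g(0)\ge\frac{0.225}{p}\ln\frac1p=\frac{0.225\,h}{c_h}.$$
This is (9), and (10) follows from Theorem 4. □

**Remark 2.** Inequality (11) uses only $r=0$, $t\ge1$, and $1\le m\le h/2$. Dividing it by $\alpha h$ gives a closed-form lower bound on the gain per cycle throughout that range. The bound is informative whenever the fraction in (11) exceeds $1$.

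## 6. Directions for Future Work

Lemma 1 works because the ratio $r_{i+j}/r_i=q^j$ does not depend on $i$. This fails when donors may renege. Theorem 2(a)–(b) and Theorem 3 hold for every $r<1$, but the sharp bounds (3) and the comparison in Section 5 are proved only for $r=0$, as are their counterparts in DGHR. It would be useful to find an equally short treatment of both when $r>0$.
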